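# A SHORT CONVERGENCE PROOF FOR MAXIMUM LIKELIHOOD MATRIX ESTIMATION WITH POSITIVE COUNTS OR MARGINAL TOTALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spiess proposed to estimate an origin-destination matrix from Poisson counts by fitting one link volume at a time. We give a short, self-contained proof that his algorithm converges to the maximum likelihood estimate when all counts are positive and some positive matrix reproduces the volumes. The link equations may be linearly dependent. A single identity, a multiplicative form of the Pythagorean relation of Bregman and Csiszár, controls the iterates and shows that their limit is optimal. No duality theory or general convergence theorem is used. The identity remains valid for zero counts. With one further observation, it proves convergence of Spiess's algorithm for positive, consistent marginal totals, whatever the pattern of zeros in the sample.

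## RÉSUMÉ

Nous donnons une preuve courte et autonome de la convergence de l'algorithme de Spiess lorsque les comptages sont strictement positifs et qu'une matrice strictement positive reproduit les volumes. Elle repose sur une seule identité. La même identité permet de traiter les totaux marginaux strictement positifs et compatibles, même en présence de comptages nuls.

## 1. Introduction

Spiess [10] formulated the estimation of an origin-destination (O-D) matrix as follows. Let $I$ be a finite set of O-D pairs, with observed counts $t_i\ge0$, and let $A$ be a finite set of links. Link $a$ has a volume $V_a>0$ and a vector $n_a=(n_{ia})_{i\in I}\ge0$ of link proportions. For independent Poisson counts, a maximum likelihood estimate solves

$$\text{Min}\quad f(T)=\sum_{i\in I}(T_i-t_i\log T_i) \tag{1}$$

subject to

$$\langle n_a,T\rangle=V_a,\quad a\in A,\qquad T\ge0. \tag{2}$$

We assume that (2) is feasible and forces no variable to be zero. This follows from the standing assumptions of [10]. By averaging feasible matrices we obtain a strictly positive feasible matrix $F$, which we fix.

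The central result of [10], Proposition 5, is that fitting the links cyclically converges to the optimal solution when $t>0$. Proposition 7 of [10] allows zero counts when the constraints are row and column totals. These are Propositions 4 and 5 below.

The argument in [10] derives the Lagrangean dual and the Kuhn-Tucker conditions, and then invokes the convergence of cyclic coordinate descent [8]. That appeal needs care, since the dual level sets are unbounded when the link equations are dependent. For zero counts, the argument checks the final linear system but does not establish that the iteration has a limit.

Several later papers treat methods of this kind. Censor and Lent [3] gave a complete proof for the objective $\sum_i\log T_i$. General theories are due to Tseng and Bertsekas [11], Luo and Tseng [9], Kiwiel [7], and Bauschke and Borwein [1]. The shortest approach known to us is the telescoping argument of Bregman [2] and Csiszár [4]; see Idel [6] for an exposition in the entropy case. It introduces a distance between matrices and the associated projections, and proves a Pythagorean relation. It then needs boundedness and continuity properties of that distance. The limit is identified by transitivity of projections or by the Kuhn-Tucker conditions.

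We keep the telescoping idea and dispense with the theory around it. The device is to evaluate *the objective $f$ itself* at the entrywise product of a matrix and a vector of divisors. The Pythagorean relation then amounts to $\log xy=\log x+\log y$, and the analytic facts needed can be read from the graph of $u-1-\log u$. Existence and uniqueness of the optimum for $t>0$ come out of the proof. Moreover, products make sense when a divisor vanishes. The same argument therefore applies to zero counts, for which $f$ lacks the strict convexity assumed in [1,7,11].

Section 2 contains the identity and two consequences, and Section 3 deduces the main result. Section 4 treats marginal totals. Section 5 gives two supplements on which nothing else depends, and Section 6 concludes. The algorithms keep the numbers they have in [10].

## 2. A Likelihood Identity

Products and quotients of vectors are taken entrywise, and $\mathbf 1$ is the vector of ones. Put

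$$I^+=\{i:t_i>0\},\qquad I^o=\{i:t_i=0\},\qquad \Omega=\{x\ge0:\ x_i>0\text{ for } i\in I^+\}.$$

Logarithmic terms with $t_i=0$ are omitted from (1). Thus $f$ is finite on $\Omega$, and is $+\infty$ at all other nonnegative vectors. For $x\in\Omega$ let

$$\delta(x)=f(x)-f(t)=\sum_{i\in I^+}t_i\,\varphi(x_i/t_i)+\sum_{i\in I^o}x_i,\qquad \varphi(u)=u-1-\log u.$$

The function $\varphi$ decreases strictly from $\infty$ to $0$ on $(0,1]$, and increases strictly to $\infty$ on $[1,\infty)$. Hence $\delta\ge0$, the sets $\{x\in\Omega:\delta(x)\le C\}$ are compact, and $\delta(x^k)\to0$ implies $x^k\to t$.

**Proposition 1:** Let $G,X,s,s'\in\Omega$. If $Xs'=t$ and $\langle G-X,s-s'\rangle=0$, then

$$\delta(Gs)=\delta(Gs')+\delta(Xs). \tag{3}$$

**Proof:** In $\delta(Gs)-\delta(Gs')-\delta(Xs)+\delta(Xs')$ the constants and logarithms cancel, leaving $\langle G-X,s-s'\rangle=0$. Also $\delta(Xs')=\delta(t)=0$. ■

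Call $s\in\Omega$ *admissible* if $s=\mathbf 1+\sum_aL_an_a$ for some real multipliers $L_a$.

**Proposition 2:** If $T^*$ is feasible, $s^*$ is admissible and $T^*s^*=t$, then $T^*$ is optimal. Every optimal solution agrees with $T^*$ on $I^+$.

**Proof:** For feasible $G\in\Omega$, the vector $G-T^*$ is orthogonal to every $n_a$, hence to $\mathbf 1-s^*$. By (3),

$$\delta(G)=\delta(Gs^*)+\delta(T^*)\ge\delta(T^*),$$

with equality only if $Gs^*=t$. ■

A *step* on link $a$, with increment $h$, leads from an admissible $s$ to an admissible $s'=s+hn_a$ such that

$$Xs'=t\quad\text{and}\quad\langle n_a,X\rangle=V_a\qquad\text{for some }X\ge0. \tag{4}$$

For $t>0$ this just says that $t/s'$ reproduces the volume of link $a$.

**Proposition 3:** In any infinite sequence of steps, the vectors $s^k$ stay in a compact set of admissible vectors, and the increments $h^k$ tend to zero.

**Proof:** Let the step from $s^k$ to $s^{k+1}$ use link $a=a(k)$, with $X^k$ as in (4). Both $F$ and $X^k$ reproduce $V_a$, so (3) gives

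$$\delta(Fs^k)=\delta(Fs^{k+1})+\delta(X^ks^k). \tag{5}$$

Thus $\delta(Fs^k)$ is nonincreasing. Since $F>0$, this proves the first assertion. Being nonnegative, $\delta(Fs^k)$ also converges, so $\delta(X^ks^k)\to0$. Therefore

$$h^kX^kn_a=t-X^ks^k\longrightarrow0. \tag{6}$$

The entries on the left sum to $h^kV_a$, and the finitely many volumes are positive, so $h^k\to0$. ■

For $t>0$, the quantity $\delta(Gs)$ is the Bregman distance generated by $f$ between $G$ and $t/s$. In that case (3) is the classical Pythagorean relation, and (5) is its use in [2,4].

## 3. Convergence of the Solution Algorithm

Suppose that $t>0$. We write Spiess's algorithm in terms of $s=\mathbf 1+\sum_aL_an_a$, so that $h$ is the change in $L_a$.

**Algorithm 1:**

STEP 0: Set $s:=\mathbf 1$.

STEP 1: For each $a\in A$ in turn, find $h$ with $s+hn_a>0$ and

$$\sum_{i\in I}\frac{n_{ia}t_i}{s_i+hn_{ia}}=V_a, \tag{7}$$

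and set $s:=s+hn_a$.

STEP 2: Record the estimate $t/s$ and return to STEP 1.

Feasibility and $V_a>0$ imply $n_a\ne0$. On the half-line where $s+hn_a>0$, the left side of (7) therefore decreases strictly and continuously from $\infty$ to $0$. So $h$ exists and is unique. We call one pass through the constraints a *sweep*.

**Proposition 4:** If $t>0$, problem (1)–(2) has a unique optimal solution, and the estimates of Algorithm 1 converge to it.

**Proof:** Every update is a step, so Proposition 3 applies. Let $s^k\to s^*$ along a subsequence. Since the increments tend to zero, $s^{k+1},\dots,s^{k+|A|}$ also tend to $s^*$ along it. Each link equation holds at one of $t/s^{k+1},\dots,t/s^{k+|A|}$, so $t/s^*$ is feasible. By Proposition 2 it is the unique optimal solution. The sequence $s^k$ thus lies in a compact set and has only one limit point, so it converges. ■

This completes the proof of the main result.

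In [10] the algorithms stop once the increments of a sweep have norm at most $\epsilon>0$. Since the increments tend to zero, this takes finitely many sweeps. As $\epsilon\to0$, either the number of sweeps tends to infinity, or some sweep changes nothing and the limit has already been reached. We therefore lose nothing by omitting the stopping test, here and below.

## 4. Given Marginal Totals and Zero Counts

Now let $I=P\times Q$ and let $t\ge0$ be arbitrary. The constraints prescribe row sums $O_p>0$ and column sums $D_q>0$, with a common total $N$. We may take $F_{pq}=O_pD_q/N$. The divisors have the form $s_{pq}=\alpha_p+\beta_q$.

For $s\in\Omega$, let $T=T(s)$ equal $t/s$ on $I^+$ and zero on $I^o$. Define the residuals

$$\bar O_p=O_p-\sum_qT_{pq},\qquad \bar D_q=D_q-\sum_pT_{pq},\qquad \bar T=\sum_p\bar O_p=\sum_q\bar D_q. \tag{8}$$

All of these are continuous functions of $s\in\Omega$. An optimal solution may place trips in cells with zero count, a phenomenon studied in general by Grendár and Špitalský [5]. Spiess fills these cells by forming the *completed matrix*

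$$\hat T_{pq}=\begin{cases}T_{pq},&(p,q)\in I^+,\\ \bar O_p\bar D_q/\bar T,&(p,q)\in I^o,\end{cases} \tag{9}$$

where we read the quotient as zero if $\bar T=0$.

**Algorithm 3:**

STEP 0: Set all $\alpha_p$ and $\beta_q$ to $1/2$.

STEP 1: For each $p$, let $\alpha_p$ be the least value $\ge-\min_q\beta_q$ for which $\bar O_p\ge0$.

STEP 2: For each $q$, let $\beta_q$ be the least value $\ge-\min_p\alpha_p$ for which $\bar D_q\ge0$.

STEP 3: Record $\hat T$ and return to STEP 1.

Here a positive count divided by zero is $+\infty$. As a function of $\alpha_p$, the residual $\bar O_p$ is continuous and nondecreasing, with limit $O_p>0$. The rule therefore selects its root if there is one, and the lower bound otherwise, exactly as in [10]. The same holds for columns.

**Proposition 5:** For every $t\ge0$, the matrices $\hat T$ of Algorithm 3 converge to an optimal solution.

**Proof:** Every row update is a step. Indeed, it keeps $s$ admissible, and if it leaves $\bar O_p=0$ we take $X=T$ in (4). Otherwise $\alpha_p$ is at its lower bound, so some cell of row $p$ has $s_{pq}=0$, and we obtain $X$ by adding $\bar O_p$ to that cell of $T$. Columns are treated alike. Thus Proposition 3 applies.

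Take a subsequence of sweeps whose final vectors tend to $s^*$. Since the increments tend to zero, all intermediate vectors of these sweeps tend to $s^*$ as well. Use a star for values at $s^*$. Each residual is nonnegative just after its own update, so $\bar O^*_p\ge0$ and $\bar D^*_q\ge0$. We claim that

$$\bar O_p^*\,\bar D_q^*\,s^*_{pq}=0\qquad\text{for all }p,q. \tag{10}$$

If both residuals are positive, then in all late sweeps of the subsequence both $\alpha_p$ and $\beta_q$ are set to their lower bounds. *All rows have the same lower bound*, so STEP 1 ends with $\alpha_p=\min_{p'}\alpha_{p'}$. STEP 2 then sets $\beta_q=-\alpha_p$. Hence $s^*_{pq}=0$, proving (10).

By (10), $\bar O^*_p\bar D^*_q$ vanishes on $I^+$. Thus

$$\hat T^*_{pq}=T^*_{pq}+\bar O^*_p\bar D^*_q/\bar T^*$$

in every cell. Summing over rows and columns shows that $\hat T^*$ is feasible; if $\bar T^*=0$, this is because all residuals vanish. Also $\hat T^*s^*=t$ by (10). Proposition 2 shows that $\hat T^*$ is optimal and that $T^*$ does not depend on the subsequence. By compactness, $T$ and the residuals converge.

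If $\bar T^*>0$, then $\hat T\to\hat T^*$ by continuity. If $\bar T^*=0$, we use the fact that all $\bar D_q\ge0$ after STEP 2. It gives $|\hat T_{pq}|\le|\bar O_p|\to0$ on $I^o$, and again $\hat T\to\hat T^*$. ■

For general networks with zero counts, Spiess applies the same rule of root or lower bound (his Algorithm 2). He claims optimality only if the result can be made feasible by filling cells with $s_i=0$. That claim, Proposition 6 of [10], is contained in our Proposition 2.

A small example shows that his condition is needed. Take $t=(1,1,0)$, with constraints $T_1+T_3=2$ and $T_2+T_3=3$. The divisors move from $(1,1,1)$ to $(\frac12,1,\frac12)$ and then to $(\frac12,\frac12,0)$, where they remain. This gives $T_1=T_2=2$, and no value of $T_3$ satisfies both constraints.

## 5. Extensions

We first return to Algorithm 1. Although Proposition 5 of [10] concerns the matrix, its proof also asserts that the multipliers converge. This too follows from (5), by an error bound argument in the manner of Luo and Tseng [9].

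**Proposition 6:** If $t>0$, the multipliers of Algorithm 1 converge geometrically to a minimizer of the dual objective $\sum_aL_aV_a-\sum_it_i\log s_i$ over $s=\mathbf 1+\sum_aL_an_a>0$.

**Proof:** Let $T^k=t/s^k\to T^*=t/s^*$. Put

$$m=|A|,\qquad E_k=\delta(T^*s^k),\qquad \rho_k=\Big(\sum_{j=k}^{k+m-1}(h^j)^2\Big)^{1/2}.$$

On compact subsets of $\Omega$, $\delta(x)$ lies between two positive multiples of $\|x-t\|^2$. So (5) with $F=T^*$, together with the equality in (6), gives $\rho_k^2=O(E_k-E_{k+m})$.

Every link is fitted within $m$ steps, so $\langle n_a,T^k-T^*\rangle=O(\rho_k)$. Expanding $s^*-s^k$ in a fixed basis of the span of the $n_a$, chosen among them, we obtain

$$\sum_i\frac{t_i(s_i^*-s_i^k)^2}{s_i^*s_i^k}=\langle T^k-T^*,s^*-s^k\rangle=O(\rho_k\|s^*-s^k\|).$$

Hence $\|s^*-s^k\|=O(\rho_k)$, and $E_k=O(\rho_k^2)=O(E_k-E_{k+m})$. It follows that $E_k$, and with it $h^k$, tends to zero geometrically. The multipliers are partial sums of increments, so they converge geometrically. Finally, the dual objective differs by a constant from $\delta(T^*s)$, which vanishes at $s^*$. ■

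Spiess also considers marginal totals that are themselves observed, with counts $o_p>0$ and $d_q>0$. This is problem (1) for the enlarged unknown $(T,O,D)$ and data $(t,o,d)$, subject to nonnegativity and

$$\sum_qT_{pq}-O_p=0,\qquad \sum_pT_{pq}-D_q=0,\qquad \sum_pO_p-\sum_qD_q=0. \tag{11}$$

With multipliers $\alpha_p-\frac12$, $\beta_q-\frac12$ and $c$, the divisors are

$$s_{pq}=\alpha_p+\beta_q,\qquad s_p=\tfrac32-\alpha_p+c,\qquad s_q=\tfrac32-\beta_q-c.$$

The residuals $\bar O_p$ and $\bar D_q$ are now formed with $O_p=o_p/s_p$ and $D_q=d_q/s_q$.

**Algorithm 4:**

STEP 0: Set all $\alpha_p$ and $\beta_q$ to $1/2$, and set $c:=(\sum o_p-\sum d_q)/(\sum o_p+\sum d_q)$.

STEPS 1 and 2: Proceed as in Algorithm 3, keeping all $s_p,s_q>0$.

STEP 3: Choose $c$, keeping all $s_p,s_q>0$, so that $\sum_pO_p=\sum_qD_q$. Return to STEP 1.

The equation printed in STEP 3 of [10] has $1$ in place of $3/2$. We read this as a misprint, since the interval given there and all the other steps use $3/2$. The next statement corresponds to Proposition 8 of [10], whose proof is left to the reader there. Note that it applies the completion (9) to the limit.

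**Proposition 7:** For $t\ge0$, $o>0$ and $d>0$, the vectors $(T,O,D)$ of Algorithm 4 converge. Completing their limit by (9) gives an optimal solution of the enlarged problem.

**Proof:** Each residual increases with its own multiplier, and tends to $+\infty$ as $s_p$ or $s_q$ tends to zero. In STEP 3, $\sum O_p-\sum D_q$ decreases from $+\infty$ to $-\infty$ on the permitted interval. Each permitted interval contains the current value of its multiplier. So all updates exist, and they are steps by the same construction of $X$ as before. The matrix of ones, with its margins, serves as $F$.

Section 2 never uses the signs of the $n_{ia}$, and uses $V_a>0$ only to deduce $h^k\to0$ from (6). Every constraint in (11) has a coefficient $\pm1$ at some $O_p$ or $D_q$. The corresponding entry of $X^k$ is a positive count divided by a bounded divisor, so it is bounded away from zero. Hence (6) again gives $h^k\to0$.

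STEP 3 leaves $\alpha$ and $\beta$ unchanged and ensures $\sum_p\bar O_p=\sum_q\bar D_q$ at the end of each sweep. The second and third paragraphs of the proof of Proposition 5 therefore apply, with $(\hat T^*,O^*,D^*)$ as the feasible vector. Since $O$ and $D$ have positive counts, Proposition 2 shows that their limits are also independent of the subsequence. ■

## 6. Conclusions

For positive counts, the convergence of Spiess's algorithm follows from two uses of identity (3). Applied to consecutive divisors, it bounds the iterates and makes the increments vanish. Applied to $\mathbf 1$ and a limit of the divisors, it proves optimality and uniqueness. For marginal totals with zero counts, the one additional idea is that all rows share the same lower bound. General networks lack this property, and with zero counts the iteration can stall.
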